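# Global Attitude Synchronization on $SO(3)$ in Order-Optimal Time: The Role of Tree-Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how fast a network of heterogeneous rigid bodies can be globally synchronized on $SO(3)$. The graph is fixed, undirected and connected, with diameter $D$. Each agent measures its own angular velocity and its attitude relative to its neighbors, and its information about the neighbors is updated once per unit of time. For $e^{-D}\le\varepsilon\le1$, the optimal worst-case time, starting from rest, after which all neighbors stay aligned within $\varepsilon$ has order $\mathrm{tl}(\mathcal G)+\min\{D,1/\varepsilon\}$, where $\mathrm{tl}(\mathcal G)$ is the tree-length of the graph. The lower bound holds for every deterministic scheme in this model. The upper bound is attained, for all these $\varepsilon$ at once, by a globally asymptotically stabilizing hybrid feedback. This feedback uses a common clock and an offline labeling of the graph, but not the inertia matrices. On trees, its neighbor error is $O(1/t)$ uniformly in the number of agents. It follows that, in this model, a class of graphs admits global synchronization with a size-independent $\mathcal{KL}$ bound if and only if its tree-length is bounded.

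## I. INTRODUCTION

A group of rigid bodies synchronizes its attitudes when all members reach a common orientation through interactions between neighbors. The topology of $SO(3)$ hinders this in two ways. Continuous time-invariant state feedback cannot stabilize an attitude globally [1], and on graphs with cycles, gradient laws can be trapped in twisted configurations [2].

Almost global designs for general connected graphs rely on auxiliary variables [3] or reshaped potentials [4]. Global designs rely on hybrid feedback. A quaternion scheme for acyclic networks appears in [5]. Boughellaba, Berkane and Tayebi [6] obtained global asymptotic stability directly on $SO(3)$ for heterogeneous agents on a tree. Later results on pose synchronization [7], leader-follower synchronization [8] and vector measurements [9] also assume a tree.

The guarantees in [6] concern one network at a time. That paper explains how to keep the computational load balanced as agents join, but it does not say whether performance survives the growth. The role of the tree assumption is also unclear. If only eventual convergence matters, one can discard edges until a spanning tree remains. However, two neighbors may be far apart in that tree. This raises two questions. How quickly can neighbors be aligned on a given graph? On which graphs can transients and convergence rates be independent of the network size, as required in string stability [10] and scalable stability [11]?

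We answer both questions for agents that use gyroscopes and relative attitudes and communicate at a finite rate. The answer involves the *tree-length*, which measures how far the metric of a graph is from that of a tree.

- Under any synchronizing scheme, some initial condition at rest leaves two neighbors a half-turn apart at a time at least proportional to the tree-length. Until a time proportional to the diameter, the worst-case neighbor error is at least of order $1/t$ (Theorem 1).
- A hybrid feedback, using a common clock and an offline labeling of the graph, matches both bounds. It is globally asymptotically stabilizing, and its overshoot and noise gain are bounded in terms of the tree-length (Theorem 2).
- Size-independent global synchronization is therefore possible exactly on classes of bounded tree-length (Theorem 3).

The positive result is false for planar rotations, even on paths, because a slow twist must then leave through the ends (Section VI). In $SO(3)$, a double twist can be undone in place by Dirac's belt trick [12]. Our feedback performs this motion at all length scales simultaneously.

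Several ingredients come from elsewhere. The communication model is an analogue of Linial's [13], and the graph decomposition is the layering partition of [14]. The parity argument in Theorem 1 is modeled on arguments that separate classical from quantum local computation [15], [16]. The reference generator was suggested by Lipschitz extension into spheres [17] and by hierarchical error correction [18]. The local tracker is a sampled variant of the switched quaternion law of [19]. To our knowledge, neither the lower bound in terms of tree-length nor a global synchronizer with a size-independent $\mathcal{KL}$ bound has appeared before.

Sections II and III set up the problem. Section IV gives the lower bounds, and Section V gives the feedback and the main results. Section VI contains examples. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Notation

We identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the imaginary quaternions. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Each rotation has two lifts $\pm q$ in the unit sphere $\mathbb S^3$. The rotation angle of $R$ is $\angle R\in[0,\pi]$.

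Put $d_\pm(q,q')=\min\{|q-q'|,|q+q'|\}$. If $q,q'$ are lifts of $R,R'$, then $\angle(R^\top R')\le\pi d_\pm(q,q')$. Moreover, $\angle(R^\top R')=\pi$ if and only if $\langle q,q'\rangle=0$.

Let $\Pi(u)=u/|u|$ for $u\ne0$, and let $\Pi(0)=\mathbb S^3$. For nonzero $u,v$,

$$|\Pi(u)-\Pi(v)|\le |u-v|/\sqrt{|u||v|}.\tag{1}$$

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected connected graph with $N\ge2$ vertices, hop distance $d$ and diameter $D$. Its tree-length $\mathrm{tl}(\mathcal G)$ is the minimum, over all tree-decompositions, of the largest $d$-diameter of a bag [20].

We work with an equivalent quantity. Fix a root $o$ and call $|i|=d(o,i)$ the *depth* of $i$. Two vertices of depth $m$ lie in the same *cluster* if they are joined by a path whose vertices all have depth at least $m$. Let $\Delta$ be the largest $d$-diameter of a cluster, and put $\ell=\Delta+1$. For a tree, $\Delta=0$. For every graph and every root, one has ([20]; see [21, Proposition 5])

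$$\Delta/3\le\mathrm{tl}(\mathcal G)\le\Delta+1.\tag{2}$$

Hence $\mathrm{tl}(\mathcal G)\le\ell\le4\,\mathrm{tl}(\mathcal G)$.

For $m\le|i|$, let $K_m(i)$ be the unique cluster of depth $m$ that is joined to $i$ through vertices of depth at least $m$. Two vertices joined through such vertices have the same $K_m$. Following a shortest path from $i$ to $o$ gives

$$d(i,j)\le |i|-m+\Delta\qquad\text{for all } j\in K_m(i).\tag{3}$$

### C. Hybrid Systems Framework

We use the framework of [22]. The *hybrid basic conditions* hold when the flow and jump sets are closed, the flow map is continuous, and the jump map is locally bounded, has nonempty values and has a closed graph. In our closed loop, a timer triggers one jump per unit of time. We therefore index solutions by $t$ alone and use post-jump values at jump times.

## III. PROBLEM STATEMENT

The agents obey

$$\dot R_i=R_i[\omega_i]^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i,\tag{4}$$

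where $[\omega]^\times v=\omega\times v$ and the constant symmetric inertia matrices satisfy $0<\underline JI_3\le J_i\le\bar JI_3$. Agent $i$ measures $\omega_i$ and $R_{ij}=R_i^\top R_j$ for each neighbor $j$. Define

$$\theta(t)=\max_{(i,j)\in\mathcal E}\angle R_{ij}(t),\qquad E(t)=\theta(t)+\max_i|\omega_i(t)|,\qquad \Omega=\max_i|\omega_i(0)|.$$

A deterministic scheme with prescribed initial memory is **admissible** if it has the following properties.

1. At each integer time $n$, agent $i$ sends one message to each neighbor. The message depends only on its measurements up to $n$ and the messages it received before $n$.
2. For $t\in[n,n+1)$, the torque $\tau_i(t)$ depends only on $\omega_i$ up to $t$, and on the relative attitudes measured and messages received up to $n$.
3. Under this torque, each Euler equation in (4) has a unique solution, defined for all $t\ge0$.

Memory, message length and torque are unrestricted. The scheme may be tailored to the graph, to each agent and to the inertias.

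The scheme is **synchronizing** if $\theta(t)\to0$ from every initial condition at rest, that is, with $\Omega=0$. Its error envelope and settling time are

$$\Theta(t)=\sup_{\Omega=0}\ \sup_{t'\ge t}\theta(t'),\qquad T(\varepsilon)=\inf\{t\ge0:\Theta(t)\le\varepsilon\}.$$

A class of graphs is **scalably synchronizable** if there is one function $\beta\in\mathcal{KL}$ such that every network (4) on a graph of the class has an admissible scheme satisfying

$$E(t)\le\beta(E(0),t)\quad\text{for all } t\ge0\text{ and all initial attitudes and angular velocities.}\tag{5}$$

The bounds $\underline J,\bar J$ are fixed throughout.

***Problem:*** Find the order of the smallest achievable $T(\varepsilon)$ on each connected graph, design a feedback that achieves it, and characterize the scalably synchronizable classes.

## IV. LIMITS OF DISTRIBUTED ATTITUDE SYNCHRONIZATION ON $SO(3)$

The lower bounds use only the following property of admissible schemes.

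**Lemma 1:** Let $n\ge0$ be an integer. Suppose two initial conditions at rest satisfy $R_j'(0)=QR_j(0)$ for one $Q\in SO(3)$ and all $j$ with $d(i,j)\le2n$. Under any admissible scheme, $\omega_i'=\omega_i$ on $[0,n]$.

*Proof:* Consider $\omega_i$ on $[0,n]$, together with the relative attitudes and messages available to $i$ up to time $n-1$. We show by induction that these data are determined by the initial attitudes within distance $2n$ of $i$, modulo a common rotation. This is trivial for $n=0$.

Suppose it holds for $n$ at every agent. Then $R_{ij}$ on $[0,n]$ is determined within distance $2n+1$ of $i$, since it depends only on $R_{ij}(0)$, $\omega_i$ and $\omega_j$. The messages that $i$ receives at time $n$ are therefore determined within distance $2n+2$. So is $\omega_i$ on $[n,n+1]$. ∎

**Theorem 1:** Consider any admissible synchronizing scheme on a connected graph, and let $n\ge0$ be an integer.

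i) If $\Delta>28n+4$, some initial condition at rest gives $\theta(t)=\pi$ at some $t\ge n$. In particular, $\Theta(n)=\pi$.

ii) If $D\ge4n+1$, then $\Theta(n)\ge\pi/(8n+2)$.

*Proof:* See Appendix I. ∎

**Remark 1:** Item i) does not follow from conservation of a winding number, because a scheme may drive edges through half-turns and change the winding. The proof shows that distant agents cannot coordinate the *parity* of these changes in time.

## V. DISTRIBUTED HYBRID FEEDBACK FOR ORDER-OPTIMAL GLOBAL SYNCHRONIZATION

A generator produces slowly varying reference frames on a tree of clusters. Each agent interpolates these frames and tracks the result. We first describe the generator in inertial coordinates and then implement it with relative measurements.

### A. Multiscale Reference Generator on a Tree

Let $\mathcal T$ be a rooted tree of height $H$. A node $\alpha$ has depth $|\alpha|$ and parent $\alpha^-$. The root is its own parent. A *field* $x$ assigns a point $x_\alpha(n)\in\mathbb S^3$ to each node and each step $n\ge0$. It is **$\varepsilon$-regular from $n_0$** if, for all $\alpha$ and all $n\ge n_0$,

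$$|x_\alpha(n+1)-x_\alpha(n)|\le\varepsilon,\qquad |x_\alpha(n+1)-x_{\alpha^-}(n)|\le3\varepsilon.\tag{6}$$

Simultaneous values at adjacent nodes then differ by at most $4\varepsilon$.

Every node stores a *carrier* $p_\alpha\in\mathbb S^3$, which it copies from its parent:

$$p_\alpha(n+1)=p_{\alpha^-}(n).\tag{7}$$

The carrier becomes constant after $H$ steps, but it can be arbitrarily rough until then. We smooth it with a cascade of filters.

**The filter of scale $r$.** Let $r\ge100$ be an integer and put $\rho=1/(10r)$. The input is a field $x$ that equals $p$ at depths below $r$. At those depths the output is $y_\alpha=p_\alpha$, and we write $b_\alpha=p_\alpha$.

Each node with $|\alpha|\ge r$ stores $a_\alpha,b_\alpha\in\mathbb S^3$ and a vector $w_\alpha$ in the closed unit ball of $\mathbb R^4$. Such a node is a *head* if $r$ divides $|\alpha|$. If it is not a head, it copies its parent:

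$$(a,b,w)_\alpha(n+1)=(a,b,w)_{\alpha^-}(n).\tag{8}$$

A head also stores $z,z'\in\mathbb S^3$ and a counter $m\in\{0,\dots,r-1\}$. With $+$ denoting step $n+1$, its update is

$$\begin{aligned}
a^+&=b_{\alpha^-},\\
b^+&\in\arg\min\{|u-x_\alpha^+|:\ u\in\mathbb S^3,\ |u-b|\le\rho\},\\
(z,z',m)^+&=\begin{cases}(z,z',m+1),&m<r-1,\\ (z',v,0),&m=r-1,\end{cases}\\
w^+&=(1-m^+/r)\,z^++(m^+/r)\,z'^+ .
\end{aligned}\tag{9}$$

Here $v$ is any unit vector of $\mathbb R^4$ orthogonal to the three vectors $z'$, $a^+$ and $b^+$.

For $|\alpha|\ge r$, put $\sigma_\alpha=(1+(|\alpha|\bmod r))/r$. The output is $y_\alpha\in\Pi(g_\alpha(\sigma_\alpha))$, where

$$g_\alpha(\sigma)=(1-\sigma)a_\alpha+\sigma b_\alpha+4\sigma(1-\sigma)\max\{0,-\langle a_\alpha,b_\alpha\rangle\}\,w_\alpha .\tag{10}$$

**Remark 2:** Each head follows the input at a limited rate, and the following nodes spread the discrepancy between two heads over $r$ edges. The chord from $a$ to $b$ passes through the origin when $b=-a$, which corresponds to a full twist. The last term of (10) bends the chord in a slowly moving direction that is almost orthogonal to both endpoints. This is the belt trick.

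The filter smooths every input, and it barely degrades an input that is already smooth.

**Lemma 2:** The following statements hold for every initial memory and all selections in (9) and $\Pi$.

i) The output is $(4/r)$-regular from $4r$.

ii) If the input is $\varepsilon$-regular from $n_0$ and $\varepsilon\le1/(20r)$, the output is $\varepsilon(1+2r^2\varepsilon^2)$-regular from $n_0+70r$.

*Proof:* See Appendix II. ∎

**The cascade.** Put $r_k=100^k$ for $k\ge1$. Let $y^k$ be the output of the filter of scale $r_k$ with input $y^{k+1}$. If $r_k>H$, the filter stores nothing and $y^k=p$. At each step, a node evaluates its filters from the largest scale down. It stores the final output $y=y^1$.

The order matters: the small scales act last, so they shield the output from the long transients of the large scales.

**Proposition 1:**

i) For every initial memory and every $n\ge1$, the field $y$ is $(2500/n)$-regular from $n$. For $n>72H$, all the variables $p,a,b,y$ equal the carrier of the root.

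ii) Suppose that, at step $0$, all the variables $a,b,y$ of each node equal its carrier, and that adjacent carriers differ by at most $\delta$. Then $y$ is $5000\,\delta$-regular from $0$.

*Proof:* See Appendix II. ∎

### B. Distributed Hybrid Feedback on a Connected Graph

**Offline labeling.** The nodes of $\mathcal T$ are the clusters whose depth in $\mathcal G$ is a multiple of $\ell$. The parent of such a cluster of depth $m>0$ is $K_{m-\ell}(j)$, for any of its members $j$. Thus $H\le D/\ell$. One member of each node, its *representative*, runs the generator. For each agent put

$$\alpha(i)=K_{\ell\lfloor|i|/\ell\rfloor}(i),\qquad s_i=\frac{1+(|i|\bmod\ell)}{\ell}.$$

Fix a shortest route from the representative of $\alpha^-$ to that of $\alpha$, and one from the representative of $\alpha(i)$ to $i$. By (3), each route has fewer than $2\ell$ hops.

**Rounds.** A common clock groups the samples into rounds of length $h=4\ell$, starting at times $t_n=t_0+nh$. The generator takes its step-$n$ values at $t_n$. At every sample, each relay register on a route copies its predecessor.

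In this way, the variables of $\alpha^-$ travel to the representative of $\alpha$. That representative forwards $y_{\alpha^-}$ and $y_\alpha$ to every $i$ with $\alpha(i)=\alpha$. All step-$n$ values arrive before $t_{n+1}$.

At $t_{n+1}$, agent $i$ computes

$$\eta_i(n)=(1-s_i)\,y_{\alpha(i)^-}(n)+s_i\,y_{\alpha(i)}(n),\tag{11}$$

and it keeps the last two of these vectors. For $m=0,\dots,h-1$, its reference is

$$f_i(t_{n+1}+m)\in\Pi\big((1-m/h)\,\eta_i(n-1)+(m/h)\,\eta_i(n)\big).\tag{12}$$

**Implementation with relative measurements.** Agent $i$ maintains a continuous lift $q_{ij}(t)$ of each measured $R_{ij}(t)$, for instance by the mechanism of [23]. It stores every quaternion variable in body coordinates, denoted by a bar. Between samples, and when copying from a neighbor $j$, it uses respectively

$$\dot{\bar x}=-\tfrac12\,\omega_i\,\bar x,\qquad \bar x^+=q_{ij}\,\bar x_j .\tag{13}$$

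To see that this realizes (7)–(12), regard the routes as disjoint except where they attach to the nodes of $\mathcal T$. They then form an abstract tree, each vertex of which is hosted by an agent. On this tree we can choose continuous lifts $q$ of the hosts' attitudes so that $q^{-1}q'$ is the lift used in each hop. The *inertial value* $x=q\bar x$ is constant between samples and is preserved by copying. All operations in (7)–(12) commute with left multiplication by a unit quaternion, so they can be performed in body coordinates. We write $q_i$ for the lift at the end of the route to agent $i$.

**Control torque.** At each sample, agent $i$ resets $\bar f_i$ to the body coordinates of $\pm f_i$, choosing the sign so that $\operatorname{Re}\bar f_i\ge0$. Between samples, $\bar f_i$ flows by (13), and

$$\tau_i=k_R\operatorname{Im}\bar f_i-k_\omega\omega_i,\qquad k_R,k_\omega>0.\tag{14}$$

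In the **neutral start**, $t_0=0$, every stored quaternion equals $1$ in body coordinates, the counters are zero, and $\operatorname{Re}q_{ij}(0)\ge0$. With this start and any fixed selection rules in body coordinates, the scheme is admissible.

### C. Main Results

The closed-loop state consists of the lifted relative attitudes, the angular velocities, the stored variables and the clock. Let $\mathcal A$ be the set of states with the following properties:

- the inertial values of all $p,a,b,y,\eta$ and of their relay copies equal one unit quaternion $x_*$;
- $q_i=\pm x_*$, $\bar f_i=1$ and $\omega_i=0$ for all $i$.

This set is compact, and $E=0$ on it.

From now on, $C$ and $c$ denote positive constants that depend only on $k_R,k_\omega,\underline J,\bar J$. They may change from line to line, but they never depend on the graph.

**Theorem 2:** Let $\mathcal G$ be any connected graph. The closed loop (4), (7)–(14) has the following properties.

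i) It satisfies the hybrid basic conditions, its maximal solutions are complete, and $\mathcal A$ is globally asymptotically stable.

ii) From every initial state of the bodies and of the controller,

$$\begin{aligned}E(t)&\le C/t+C\Omega e^{-ct}&&\text{for } t\ge C\ell,\\ E(t)&\le C(1+\Omega)e^{-ct}&&\text{for } t\ge CD.\end{aligned}$$

iii) From the neutral start, $E(t)\le C(\ell\,\theta(0)+\Omega)$ for all $t\ge0$.

iv) Suppose the gyroscope errors are measurable and bounded by $\nu\le1$. Suppose also that the unit quaternions used in (13) lie within $\nu$ of continuous lifts of the true relative attitudes. Then, from every initial state,

$$E(t)\le C/t+C\Omega e^{-ct}+C\sqrt{\ell\nu}\qquad\text{for } t\ge C\ell .$$

*Proof:* See Appendix III. ∎

**Remark 3:** If $\mathcal G$ is a tree, then $\ell=1$ and $\mathcal T=\mathcal G$. Besides the clock, agent $i$ needs to know only its parent and its depth. It stores and transmits $O(\log(2+|i|))$ quaternions, and a new leaf can join without altering any other controller. On general graphs, an agent may relay many routes, and we claim no size-independent bound on its load.

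Theorems 1 and 2 together solve the problem of Section III.

**Theorem 3:**

i) Let $\mathcal G$ be connected and $e^{-D}\le\varepsilon\le1$. Every admissible synchronizing scheme satisfies the left inequality in

$$c\Big(\mathrm{tl}(\mathcal G)+\min\Big\{D,\frac1\varepsilon\Big\}\Big)\le 1+T(\varepsilon)\le C\Big(\mathrm{tl}(\mathcal G)+\min\Big\{D,\frac1\varepsilon\Big\}\Big).$$

The feedback of Section V-B, which does not depend on $\varepsilon$, also satisfies the right inequality.

ii) A class of connected graphs is scalably synchronizable if and only if its tree-length is bounded. In that case, (5) holds with

$$\beta(s,t)=C'\Big(\frac{s}{1+st}+se^{-ct}\Big),$$

where $C'$ depends only on the gains, on $\underline J,\bar J$ and on the bound on the tree-length.

*Proof:* i) Theorem 1 i) gives $T(\varepsilon)\ge(\Delta-32)/28$. Next, let $n$ be the largest integer with $4n+1\le\min\{D,1/\varepsilon\}$. Theorem 1 ii) gives $\Theta(n)>\varepsilon$, so $T(\varepsilon)\ge n$. Together with (2) and $T(\varepsilon)\ge0$, these bounds give the left inequality.

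Theorem 2 ii) gives $T(\varepsilon)\le C(\ell+1/\varepsilon)$. Since $\varepsilon\ge e^{-D}$, it also gives $T(\varepsilon)\le CD$. The right inequality follows.

ii) If (5) holds, choose an integer $n$ with $\beta(\pi,n)<\pi$. By Theorem 1 i), every graph in the class has $\Delta\le28n+4$.

Conversely, suppose $\ell\le\ell_0$ on the class. Use the neutral start and put $s=E(0)$. For $t\ge C\ell_0$, combine Theorem 2 ii) and iii) with $\min\{s,1/t\}\le2s/(1+st)$. For $t\le C\ell_0$, item iii) gives $E(t)\le C'se^{-ct}$. ∎

## VI. EXAMPLES

**Trees, rings and grids.** Trees and chordal graphs have tree-length $1$. On these graphs, any fixed neighbor accuracy is reached from rest in a time independent of $N$. Rings have tree-length of order $N$, and square grids have tree-length of order $\sqrt N$ [20]. On these, no admissible scheme settles to an accuracy of one radian in a time of smaller order.

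**The overshoot factor $\ell$ cannot be removed in general.** On a ring, let $R_j(0)$ be the rotation by $2\pi j/N$ about a fixed axis. The product of the signs of $\langle q_j,q_{j+1}\rangle$ around the ring is $-1$. Near synchronization it is $+1$. Every synchronizing scheme must therefore raise $\theta$ from $2\pi/N$ to $\pi$.

**Agents cannot all run the same rule.** Consider a path with equal inertias. Suppose all interior agents apply the same admissible rule to their left and right neighbors, as in a sampled gradient law. Start from rest with $R_j(0)=Z^j$, where $Z$ is a half-turn.

The induction in Lemma 1 gives $\omega_{i+1}=\omega_i$ on $[0,n]$ when both agents are farther than $2n$ from the ends. Hence $R_{i+1}=ZR_i$ on that interval, and $\theta=\pi$ for a time of order $N$. Our depth labels break this symmetry.

**Planar motion cannot be scalable.** Suppose a family of schemes on paths satisfies (5) and preserves the configurations that rotate about one fixed axis. Choose $s>0$ with $\beta(s,0)<\pi$, and start from rest with angles $\phi_j(0)=js$.

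No edge reaches a half-turn, so the edge errors are the unwrapped differences $|\phi_{j+1}-\phi_j|$. The two ends move at speeds below $\pi$. Therefore

$$\theta(t)\ge s-2\pi t/(N-1).$$

Letting $N\to\infty$ gives $\beta(s,t)\ge s$ for all $t$, a contradiction. Thus paths are not scalably synchronizable on $SO(2)$, although they are on $SO(3)$.

## VII. CONCLUSIONS

With gyroscopes, relative attitudes and communication at a finite rate, the optimal time to align neighbors globally within $\varepsilon\in[e^{-D},1]$ has order $\mathrm{tl}(\mathcal G)+\min\{D,1/\varepsilon\}$. This gives the tree assumption of earlier global designs a precise meaning. Size-independent global synchronization is possible exactly when the networks stay uniformly close to trees in their metric.

The constants in our construction are large, and we have not tried to optimize them. Versions without gyroscopes, without a common clock, or with changing graphs are not treated here.

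## APPENDIX I: PROOF OF THEOREM 1

Put $L=2n$. Let $\mathbf k$ be an imaginary unit quaternion and $Z$ the half-turn it represents. Note that $\mathbf k^{-1}=-\mathbf k$ and $Z^2=I_3$.

**Item i).** Choose $u,v$ in one cluster, of depth $m$, with $d(u,v)=\Delta>14L+4$. Since $\Delta\le2m$, we have $m\ge7L+3$. Let $P_u,P_v$ be shortest paths from $o$ to $u,v$. Let $P$ join $u$ to $v$ through depths at least $m$. Together, these paths form a closed walk $\Gamma$.

*Four initial conditions.* Put

$$m_1=m-5L-3,\qquad m_2=m-3L-2,\qquad m_3=m-L-1 .$$

Let $S$ be the set of vertices within distance $L$ of $P_u$. Define $S_0=\emptyset$ and

$$S_{ab}=S_{ba}=\{j\in S:\ m_a<|j|\le m_b\},\qquad 1\le a<b\le3 .$$

For each of these four sets, start the network from rest with lifts $q_j(0)=\mathbf k$ on the set and $q_j(0)=1$ elsewhere. Extend the lifts continuously in time.

Suppose that $\theta(t)<\pi$ for all $t\ge n$ in all four runs. For each step $e=(i,j)$ of $\Gamma$, the sign $\varsigma_e=\operatorname{sign}\langle q_i(t),q_j(t)\rangle$ is then nonzero and constant on $[n,\infty)$. Since $\theta\to0$, we have $q_j-\varsigma_eq_i\to0$. Going once around $\Gamma$ yields

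$$\prod_{e\in\Gamma}\varsigma_e=1\quad\text{in each run.}\tag{15}$$

Write $q_j(n)=q_j(0)\zeta_j$, where $\zeta_j$ depends only on $\omega_j$ on $[0,n]$. Then

$$\varsigma_e=\operatorname{sign}\langle\zeta_i,\ q_i(0)^{-1}q_j(0)\,\zeta_j\rangle.\tag{16}$$

The *view* of $e$ is the set of vertices within distance $L$ of $i$ or $j$. By Lemma 1, $\zeta_i$ and $\zeta_j$ agree in two runs whose sets are equal, or complementary, on the view. For each $e$, we now compute the product of $\varsigma_e$ over the four runs.

*Steps of $P$ and $P_v$.* The view of a step of $P$ has depths at least $m-L>m_3$, so it misses all four sets.

Suppose a vertex $j$ of one of the sets lies within $L$ of $P_v$. Since $|j|\ge m-5L-2$, it lies within $L$ of a vertex of $P_v$ of depth at least $m-6L-2$. Hence $d(j,v)\le7L+2$. In the same way, $d(j,u)\le7L+2$. This contradicts $\Delta>14L+4$.

On all steps of $P$ and $P_v$, the four signs are therefore equal, and their product is $+1$.

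*Steps of $P_u$.* Let $e$ join depths $m'$ and $m'+1$. Its view lies in $S$. Let $\chi_a$ be the indicator of $\{j:|j|>m_a\}$. On the view, the indicator of $S_{ab}$ is $\chi_a+\chi_b$ modulo $2$.

The function $\chi_a$ is constant on the view unless $|m_a-m'|\le L$. The numbers $m_a$ are spaced $2L+1$ apart. We can therefore write $\{1,2,3\}=\{a,b,b'\}$ with $\chi_b$ and $\chi_{b'}$ constant on the view.

Group the runs into the pairs $(S_0,S_{bb'})$ and $(S_{ab},S_{ab'})$. Within each pair, the two sets are equal on the view if $\chi_b=\chi_{b'}$, and complementary otherwise. Complementation leaves $q_i(0)^{-1}q_j(0)$ unchanged when $q_i(0)=q_j(0)$, and negates it otherwise.

By (16), the two signs in the first pair always agree. Those in the second pair differ exactly when $m'=m_a$ and $\chi_b\ne\chi_{b'}$. This happens exactly when $m'=m_2$.

Exactly one step of $P_u$ has $m'=m_2$. The product of all signs over all four runs is thus $-1$, which contradicts (15).

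**Item ii).** Choose $u,v$ with $d(u,v)=4n+1$, and compare two runs from rest. In the first, all initial attitudes are $I_3$. In the second, they are $Z$ within distance $2n$ of $v$ and $I_3$ elsewhere.

By Lemma 1, $R_u'(n)=R_u(n)$ and $R_v'(n)=ZR_v(n)$. By the triangle inequality, the attitudes of $u$ and $v$ differ by at least $\pi/2$ in one of the runs. Some edge of a shortest path between them then has error at least $\pi/(8n+2)$. ∎

## APPENDIX II: PROOFS OF LEMMA 2 AND PROPOSITION 1

We use three consequences of (7)–(10).

- A node of depth at least $r$ holds the triple of the nearest head at or above it, delayed by fewer than $r$ steps. Before that triple arrives, it holds a copy of an initial triple.
- If $\alpha$ is a head, its $r$-th ancestor $\alpha'$ is a head or the root, and
$$a_\alpha(n)=b_{\alpha'}(n-r)\qquad\text{for } n\ge r.\tag{17}$$
- For $|\alpha|\ge r$, the points $y_\alpha(n+1)$ and $y_{\alpha^-}(n)$ are projections of $g_\alpha(\sigma_\alpha)$ and $g_\alpha(\sigma_\alpha-1/r)$, both formed with the triple of $\alpha$ at step $n+1$. For a head, this follows from $g_\alpha(0)=b_{\alpha^-}(n)=y_{\alpha^-}(n)$.

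**Proof of Lemma 2 i).** At depths below $r$, the output equals the root carrier from step $r$ on.

At a head, $b$ moves by at most $\rho$ per step. By (17), so does $a$ from step $r$ on. Let $n\ge3r$, and let $m$ be the counter at step $n$. The vectors $z'$ and $z$ were selected at steps $n-m$ and $n-m-r$, both later than $r$. They are therefore orthonormal, and

$$|\langle z',a\rangle|\le m\rho,\qquad |\langle z,a\rangle|\le(m+r)\rho.$$

The same bounds hold with $b$ in place of $a$. Since $(1-m/r)(m+r)+m^2/r=r$, we obtain

$$|\langle w,a\rangle|,\ |\langle w,b\rangle|\le\tfrac1{10},\qquad |w|^2\ge\tfrac12,\qquad |w^+-w|=\sqrt2/r .\tag{18}$$

From step $4r$ on, (18) and the bounds on the increments of $a,b$ hold at all nodes of depth at least $r$.

Let $\kappa\in[0,1]$ be the coefficient of $w$ in (10). For $\sigma\in[0,1]$,

$$|(1-\sigma)a+\sigma b|^2=1-2\sigma(1-\sigma)(1-\langle a,b\rangle)\ge(1-\kappa)/2 .$$

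Hence

$$|g(\sigma)|^2\ge\frac{1-\kappa}2-\frac\kappa5+\frac{\kappa^2}2\ge0.255>0.504^2 .$$

In one step, $g(\sigma)$ changes by at most $3\rho+\sqrt2/r<1.72/r$. Also $|\partial_\sigma g|\le6$. By (1), the two differences in (6) are at most $3.42/r$ and $11.91/r$. ∎

**Proof of Lemma 2 ii).** At depths below $r$, the output equals the input.

At a head, the update of $b$ either reaches the input or moves toward it along an arc of length $\varphi=2\arcsin(\rho/2)\ge\rho$. Since $\varepsilon\le\rho/2$, the input moves by an arc of at most $\varphi/2$ per step. The arc between $b$ and $x$ thus shrinks by at least $\rho/2$ per step until it vanishes, and it then stays zero. Since $2\pi/\rho<63r$, we have $b=x$ at all heads from step $n_0+63r$. At the root, $b=x$ always.

From step $n_0+64r$, equation (17) reads $a_\alpha(n)=x_{\alpha'}(n-r)$. Apply the second inequality in (6) $r$ times along the path from $\alpha'$ to $\alpha$, and use the first inequality for the increments. This gives

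$$|a-b|\le3r\varepsilon,\qquad |a^+-a|\le\varepsilon,\qquad |b^+-b|\le\varepsilon .\tag{19}$$

From step $n_0+65r$, these bounds hold at all nodes of depth at least $r$.

Then $\langle a,b\rangle>0$, so $g=(1-\sigma)a+\sigma b$ and $|g|^2\ge1-9r^2\varepsilon^2/4$. The vector $g$ changes by at most $\varepsilon$ in one step, and by at most $3\varepsilon$ when $\sigma$ changes by $1/r$. The claim follows from (1) and

$$(1-9s^2/4)^{-1/2}\le1+2s^2\qquad\text{for } 0\le s\le1/10 .\qquad∎$$

**Proof of Proposition 1 i).** Fix $k\ge1$. The field $y^k$ is $(4/r_k)$-regular from $4r_k$. Apply Lemma 2 ii) at the scales $r_{k-1},\dots,r_1$ in turn.

As long as the regularity constant is at most $5/r_k$, the hypothesis of the lemma holds, because $5/r_k\le1/(20r_j)$ for $j<k$. The total amplification is then at most

$$\prod_{j\ge1}\big(1+50\cdot100^{-2j}\big)<1.01,\tag{20}$$

so the constant does stay below $5/r_k$. The total delay is $70\sum_{j<k}r_j<r_k$. Therefore

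$$y\ \text{ is }\ (5/r_k)\text{-regular from }5r_k.\tag{21}$$

For $n\ge500$, choose $k$ with $5r_k\le n<500r_k$. Then $5/r_k\le2500/n$. For $n<500$, the claim is trivial, since $\mathbb S^3$ has diameter $2$.

The carrier equals its root value everywhere from step $H$. The proof of Lemma 2 ii) with $\varepsilon=0$ shows that each filter in turn takes this value in $a$, $b$ and its output. The last one does so by step $H+70\sum_{r_k\le H}r_k\le72H$. ∎

**Proof of Proposition 1 ii).** It suffices to treat $\delta>0$. The claim is trivial if $\delta>1/1000$. Otherwise, choose $k\ge1$ with $\rho_k/100<\delta\le\rho_k$, where $\rho_k=1/(10r_k)$. The carrier is $\delta$-regular from $0$.

At scale $r_k$, each increment of $a$ or $b$ is of one of three kinds: a difference of adjacent initial carriers, a rate-limited step, or a copy of an earlier increment. All increments are therefore at most $\rho_k$.

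For $n\le4r_k$, this gives $|a-b|\le0.8$. Hence the last term of (10) vanishes and $|g|^2\ge1/2$. By (1), inequalities (6) hold with $\varepsilon=4/r_k$ for $n<4r_k$. Lemma 2 i) covers the later steps. Thus $y^k$ is $(4/r_k)$-regular from $0$.

Now consider a smaller scale $r$ whose input is $\varepsilon$-regular from $0$, with $\delta\le\varepsilon\le1/(20r)$. At heads, $b(0)=x(0)$, so $b=x$ at all steps. As above, all increments of $a,b$ are at most $\varepsilon$.

At a head, $a(n)$ is the value of $x$ at the $n'$-th ancestor at step $n-n'$, where $n'=\min\{n,r\}$. Hence $|a-b|\le3r\varepsilon$ there. Every other pair $(a,b)$ is a copy of a head's pair or of an initial pair. So (19) holds from step $0$, and the conclusion of Lemma 2 ii) holds without delay.

By (20), $y$ is $(5/r_k)$-regular from $0$. Finally, $5/r_k=50\rho_k<5000\,\delta$. ∎

## APPENDIX III: PROOF OF THEOREM 2

Moving the time origin to the first sample changes only the constants. We may therefore assume that samples occur at integer times.

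**Step 1: tracking.** We allow a gyroscope error $\tilde\omega$ with $|\tilde\omega|\le\nu$, so that (13) and (14) use $\omega+\tilde\omega$. Dropping the agent index, put

$$V=k_R|\bar f-1|^2+\tfrac12\omega^\top J\omega,\qquad W=\sqrt V .$$

Between samples,

$$\dot V=-k_\omega|\omega|^2-\tilde\omega^\top(k_R\operatorname{Im}\bar f+k_\omega\omega)\le-k_\omega|\omega|^2+C\nu W .\tag{22}$$

Write a sampling interval as $[0,1]$. On it, $W(t)\le W(0)+C\nu$. Let $I^2=\int_0^1|\omega|^2dt$ and $B=\nu(W(0)+\nu)$. By (22),

$$V(1^-)\le V(0)-k_\omega I^2+CB,\qquad V(1^-)\le\int_0^1V\,dt+CB.\tag{23}$$

The balance of angular momentum reads

$$\tfrac{d}{dt}(RJ\omega)=k_RR\operatorname{Im}\bar f-k_\omega R(\omega+\tilde\omega).$$

Multiply it by $6t(1-t)$ and integrate by parts. This gives

$$\Big|\int_0^16t(1-t)\,R\operatorname{Im}\bar f\,dt\Big|\le C(I+\nu).$$

Both $R\operatorname{Im}\bar f$ and $\bar f$ vary by at most $C(I+\nu)$ on the interval. Hence $|\operatorname{Im}\bar f(0)|\le C(I+\nu)$. Since $\operatorname{Re}\bar f(0)\ge0$, we have $|\bar f(0)-1|\le\sqrt2\,|\operatorname{Im}\bar f(0)|$. It follows that $\int_0^1V\,dt\le C_1(I^2+\nu^2)$ for a constant $C_1$.

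Eliminating $I^2$ from (23) gives $V(1^-)\le\lambda^2V(0)+CB$, where $\lambda^2=C_1/(C_1+k_\omega)<1$. Thus $W(1^-)\le\lambda W(0)+C\nu$.

For integer $t$, let $\gamma(t)$ be the largest of the numbers $d_\pm(f_i(t+1),f_i(t))$ over agents and $d_\pm(f_i(t),f_j(t))$ over edges. After a reset, $|\bar f_i-1|=d_\pm(q_i,f_i)$. The triangle inequality gives

$$\begin{aligned}W_i(t+1)&\le\lambda W_i(t)+C(\gamma(t)+\nu),\\ \sup_{[t,t+1)}E&\le C\big(\max_iW_i(t)+\gamma(t)+\nu\big).\end{aligned}\tag{24}$$

We always have $\gamma\le2$ and $W_i(0)\le C(1+\Omega)$. Iterate (24) and split the resulting sum at $t/2$. For $t\ge2$, this yields

$$E(t)\le C(1+\Omega)e^{-ct}+C\sup_{t'\ge t/2}\gamma(t')+C\nu .\tag{25}$$

**Step 2: the references.** Let $\nu=0$. Suppose that $y$ is $\varepsilon$-regular from $n-1\ge0$, with $\varepsilon\le1/10$. By (11) and (12), during $[t_{n+1},t_{n+2}]$ the reference $f_i$ is the projection of a bilinear interpolation of four values of $y$. These values lie within $4\varepsilon$ of $y_{\alpha(i)}(n)$. Every convex combination of them therefore has norm at least $1/2$. By (1), $f_i$ changes by at most $2\varepsilon/h$ per sample.

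Let $i,j$ be neighbors with $|i|\le|j|$. There are two cases.

- If $\lfloor|i|/\ell\rfloor=\lfloor|j|/\ell\rfloor$, then $\alpha(i)=\alpha(j)$ and $|s_i-s_j|\le1/\ell$.
- Otherwise, $\alpha(i)=\alpha(j)^-$, $s_i=1$ and $s_j=1/\ell$. Then $\eta_i$ is given by the formula for $\eta_j$ with $s_j$ replaced by $0$.

In both cases, $|f_i-f_j|\le8\varepsilon/\ell$. Hence

$$\gamma(t)\le8\varepsilon/\ell\qquad\text{for } t_{n+1}\le t<t_{n+2}.\tag{26}$$

**Step 3: item ii).** Take as $t_0\le h$ the first time at which a round begins. Proposition 1 i) allows $\varepsilon=2500/(n-1)$ in (26), once $n>25000$. On that round, $t\le4\ell(n+3)$. Thus $\gamma(t)\le C/t$ for $t\ge C\ell$.

Since $H\le D/\ell$ and $\ell\le2D$, the same proposition gives $\gamma(t)=0$ for $t\ge CD$. Substituting these two bounds in (25) proves ii).

**Step 4: item iii).** In the neutral start, the lifts at the two ends of a hop differ by at most $\theta(0)/2$. Proposition 1 ii) therefore applies with $\delta=\ell\theta(0)$. Also, $|\eta_i(0)-q_i(0)|\le2\delta$.

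Suppose first that $5000\,\delta\le1/10$. In the first round, $f_i=q_i(0)$. In the second round, $f_i$ interpolates between $q_i(0)$ and $\eta_i(0)$, so it stays within $C\delta$ of $q_i(0)$. All later rounds are covered by (26). Thus $\gamma\le C\delta$ at all times. For larger $\delta$, this bound follows from $\gamma\le2$.

Since $W_i(0)\le C\Omega$ in the neutral start, item iii) follows from (24).

**Step 5: item i).** The flow and jump sets are closed conditions on the timer, and the flow map is continuous. All variables other than the $\omega_i$ range over compact sets. The map $\Pi$, the minimization and the orthogonal selection in (9), and the sign selection for $\bar f_i$ have closed graphs and nonempty compact values. So does the jump map composed from them. The hybrid basic conditions therefore hold. Completeness follows from (22).

By Proposition 1 i), the inertial values listed in the definition of $\mathcal A$ become equal in finite time. Then $W_i\to0$ by (24). Hence $\mathcal A$ is globally attractive.

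For stability, take a state close to $\mathcal A$. The listed inertial values lie in a convex set

$$\{x:\ |x|\le1,\ \langle x,x_*\rangle\ge1-\delta\}$$

with $\delta<1/4$ as small as we wish. Any two unit vectors in this set have a positive inner product, so the last term of (10) vanishes. Copying, convex combination, projection and the rate-limited step all preserve the set. Thus the listed values and the references remain within $C\sqrt\delta$ of $x_*$. By (22) and (24), every $W_i$ remains small. This proves stability.

**Step 6: item iv).** Define inertial values using the true lifts. A stored value drifts at rate at most $\nu/2$, and each hop changes it by at most $\nu$. Both errors preserve its norm. Hence the generator obeys (7)–(9), except that each step-$n$ value is perturbed by at most $\mu=2h\nu$ before it is used.

We repeat the proof of Lemma 2 at scales with $r^2\mu\le c_0$, where $c_0$ is a small absolute constant. That proof follows each copied or stored value for at most $4r$ steps. Each identity between a value and its source, including (17), therefore acquires an error $O(r\mu)$, with an absolute implied constant.

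In part i), the variable $b$ at a head or at the root moves by at most $\rho+\mu$ per step. From step $r$ on, the variables $a,b$ at a head thus move by at most $j\rho+O(r\mu)$ over any $j\le2r$ steps. So (18) and the one-step bounds hold up to $O(r\mu)$. For small $c_0$, we still have $|g|>0.504$. The two differences in (6) are then at most $3.42/r+O(r\mu)$ and $11.91/r+O(r\mu)$. At depths below $r$, they are $O(r\mu)$. Part i) therefore holds unchanged.

In part ii), the arc between $b$ and $x$ shrinks by at least $\rho/2-2\mu$ per step. For small $c_0$, it vanishes within $68r$ steps and stays zero. From step $n_0+70r$, the bounds (19) and the conclusion hold with $\varepsilon$ replaced by $\varepsilon+O(r\mu)$.

Suppose that $r_k^2\mu\le c_0$. The additional errors over the scales below $r_k$ sum to $O(r_k\mu)=O(c_0/r_k)$. For small $c_0$, the margin between $4.04/r_k$ and $5/r_k$ absorbs them, and (21) remains true.

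Choose the largest $k$ with $5r_k\le n$ and $r_k^2\mu\le c_0$. It follows that $y$ is $C(1/n+\sqrt\mu)$-regular from $n$. If there is no such $k$, this statement is trivial.

The vectors used in (12) differ from their ideal values by $O(\mu)$. If $\mu$ is below a small absolute constant, Step 2 now gives

$$\gamma(t)\le C(1/t+\sqrt\mu)\qquad\text{for } t\ge C\ell .$$

For larger $\mu$, this follows from $\gamma\le2$. Since $\mu=8\ell\nu$ and $\nu\le\sqrt{\ell\nu}$, inequality (25) proves iv). ∎
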